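# On Group Sparse Coding with Overestimated Block Size: Sharp Limits of the Block ACS Theorem

Claude

*Autonomous unpublished manuscript*

## 1. Wide-Block Reconstruction Theorems

Let $A=[A_1,\dots,A_K]$ be an unknown dictionary with blocks $A_i\in\mathbb R^{P\times\alpha}$. Let $B=[B_1,\dots,B_L]$ be a learned dictionary with blocks $B_j\in\mathbb R^{P\times\alpha'}$, where $\alpha'=\alpha+\Delta$ and $\Delta\ge0$. Codes for $A$ have blocks of size $\alpha\times\beta$, and codes for $B$ have blocks of size $\alpha'\times\beta$. A code is *$s$-block-sparse* if at most $s$ of its blocks are non-zero. We say that $B$ *explains* $A$ if for every $s$-block-sparse $\mathbf a$ there is an $s$-block-sparse $\mathbf b$ with
$$A\mathbf a=B\mathbf b. \tag{1}$$

For example, if $P=2s\alpha$ and $\alpha'=2\alpha$, then the identity matrix cut into $s$ blocks explains every $A$ and reveals nothing about it. The block ACS theorem of Kong and Lucey [1] treats the other extreme, $\alpha'=\alpha$ and $L=K$, where $B$ must equal $A$ up to permuting the blocks and changing bases inside them. We study the sizes in between.

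Throughout, $s\ge2$, $K>2s$, and $A$ satisfies the block $2s$-RIP [2] with some constant $\delta<1$. That is,
$$(1-\delta)\|x\|^2\le\|Ax\|^2\le(1+\delta)\|x\|^2$$
for all $2s$-block-sparse $x\in\mathbb R^{K\alpha}$. As in [1], nothing is assumed about $B$. Write $[K]=\{1,\dots,K\}$, and write $\langle A_S\rangle$ for the column span of the blocks indexed by $S$. A set $T\subseteq[L]$ *covers* $S\subseteq[K]$ if $\langle A_S\rangle\subseteq\langle B_T\rangle$.

***The block count theorem.*** Let $c_s=\binom{2s-1}{s}^{-1/s}$.

(a) If $\alpha'<2\alpha$ and $B$ explains $A$, then $L\ge c_sK$.

(b) For every $\varepsilon>0$ there is $\eta=\eta(s,\varepsilon)>0$ with the following property. For all large $K$ and every $\alpha\ge1/\eta$, there are $A$ and $B$ with $P=2s\alpha$ and $\alpha'=2\alpha-\lfloor\eta\alpha\rfloor$ such that $B$ explains $A$,
$$L\le(c_s+\varepsilon)K,\qquad\text{and}\qquad \langle A_i\rangle\cap\langle B_j\rangle=0\ \text{ for all } i,j.$$

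***The conditioning theorem.*** Let $\varepsilon>0$.

(a) Suppose that $\alpha'<2\alpha$, that $B$ explains $A$ with $L\le(1-\varepsilon)K$, and that $K\ge K_0(s,\varepsilon)$. Then
$$\alpha'\ge\tfrac43\alpha\qquad\text{and}\qquad K\le\Big(\frac{9}{1-\delta}\Big)^{2s^2\alpha}.$$

(b) There are $\delta_0<1$ and $\eta,\lambda>0$, depending only on $s$ and $\varepsilon$, such that for infinitely many $K$ some $A$ with $\delta\le\delta_0$ and $\alpha\le\lambda\log K$ is explained by a $B$ with $\alpha'\le(2-\eta)\alpha$ and $L\le(c_s+\varepsilon)K$.

***The wide-block ACS theorem.***

(a) If $s\Delta<\alpha$ and $B$ explains $A$, then $L\ge K$. If $s\Delta\ge\alpha$, then every $A$ is explained by some $B$ with $L=K-1$.

(b) Suppose that $(s+1)\Delta<\alpha$, that $L=K$, and that $B$ explains $A$. Then there is a permutation $\pi$ such that each $s$-set $S$ is covered by $\pi(S)$ and by no other $s$-set. Moreover,
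$$\dim\big(\langle A_i\rangle\cap\langle B_{\pi(i)}\rangle\big)\ge\alpha-2(s-1)\Delta\quad\text{for all } i. \tag{2}$$

(c) Part (b) is sharp in two ways. If $(s+1)\Delta\ge\alpha$, then every $A$ is explained by some $B$ with $L=K$ for which no permutation has this covering property. Also, for every $\Delta\le\alpha$, some $A$ is explained by a $B$ with $L=K$ for which $\dim(\langle A_i\rangle\cap\langle B_j\rangle)$ equals $\max\{0,\alpha-2(s-1)\Delta\}$ when $i=j$ and equals $0$ otherwise.

The main example is part (b) of the block count theorem. A block of size below $2\alpha$ cannot contain two true blocks. Even so, a constant fraction of the blocks can be saved, with the same sparsity and with block sizes independent of $K$. The optimal ratio $L/K$ is $c_s$, which is $1/\sqrt3$ for $s=2$ and tends to $1/4$ as $s$ grows. If the RIP constant is kept away from $1$, such a saving needs blocks of size at least of order $\log K$. For a suitable constant $\delta_0<1$, that order suffices. Our $\eta$ is small, and we do not determine where in $[4/3,2)$ the ratio $\alpha'/\alpha$ first permits a constant-fraction saving.

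For $\Delta=0$, inequality (2) gives the theorem of [1] for our range of $s$ and $K$. Its scalar case is due to Hillar and Sommer [3]. Garfinkle and Hillar [4] proved $L\ge K$ for $\alpha=\alpha'=1$. The closest result we know on a misspecified model is that of Peng, Kleinberg and Garg [5, Theorem 1]. For scalar atoms and non-negative codes, they show that a smaller dictionary must at least double the sparsity. They require a lower RIP of both dictionaries, while our $B$ is arbitrary. Overestimated block sizes arise in [6], where only a maximal block size is given and the effect of overestimating it is tested numerically. The block size is also a design choice in the featurizers of [7].

## 2. Proof of Block Count Theorem

We first remove $\beta$ from the problem. If every $s$-set $S$ is covered by some $T$ with $|T|\le s$, then (1) can always be solved. Conversely, suppose that $B$ explains $A$, and fix $S$. For each $T$ with $|T|\le s$, the codes $\mathbf a$ supported on $S$ for which all columns of $A\mathbf a$ lie in $\langle B_T\rangle$ form a subspace. A real vector space is not a finite union of proper subspaces, so one of these $T$ covers $S$. Thus $B$ explains $A$ exactly when every $s$-set is covered by a set of size at most $s$.

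The RIP implies that the columns of any $2s$ blocks of $A$ are independent. Conversely, a matrix with this property satisfies the RIP with some $\delta<1$ after multiplication by a small scalar, which changes no span.

For $U\subseteq[L]$, put $\varphi(U)=\{i:\langle A_i\rangle\subseteq\langle B_U\rangle\}$. Comparing dimensions gives
$$\min\{|\varphi(U)|,\,2s\}\cdot\alpha\le|U|\,\alpha'. \tag{3}$$
Suppose that $\alpha'<2\alpha$ and $B$ explains $A$. Then (3) with $U=[L]$ gives $L>s$, so covers may be taken of size exactly $s$. It also gives $|\varphi(T)|\le2s-1$ for every $s$-set $T$.

The idea of the construction is easiest to see in the simple case where $\alpha$ may grow with $K$. Take a family $\mathcal D$ of $(2s-1)$-subsets of $[K]$ such that every $s$-set lies in one of them. Give each $\mu\in\mathcal D$ its own $s$-set $T_\mu\subseteq[L]$. In $H=\mathbb R^{\mathcal D}$, define
$$E_i=\{h: h_\mu=0\text{ whenever }i\in\mu\},\qquad F_j=\{h:h_\mu=0\text{ whenever }j\in T_\mu\}.$$
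Any $2s$ of the $E_i$ sum to $H$. The sum of the $F_j$ over $j\in T_\mu$ is the hyperplane $\{h_\mu=0\}$, which contains $E_i$ for every $i\in\mu$. Lemma 1 below turns these subspaces into dictionaries. With the Fano plane as $\mathcal D$, for instance, five blocks of size $27$ explain seven blocks of size $14$ at $s=2$.

To keep $\alpha$ bounded, we use a design on only a bounded number of *types* of blocks, and treat the blocks of each type algebraically. Let $\Gamma$ be a finite abelian group. Blocks of $A$ will be indexed by $(\tau,x)\in[C]\times\Gamma$, where $\tau$ is the type. Blocks of $B$ will be indexed by $(\rho,x)\in[C']\times\Gamma$, where $\rho$ is called the *class*.

A *rule* $\mu$ consists of distinct classes $\rho_1,\dots,\rho_s$, types $\tau_1,\dots,\tau_k$, and vectors $M_1,\dots,M_k\in\mathbb Z^s$. There are two kinds.

- In a *long* rule, $k=2s-1$, the types are distinct, and $M_r=(1,r,\dots,r^{s-1})$.
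- In a *short* rule, $k=s$, the types may repeat, and $M_r$ is the unit vector $e_r$.

For $v\in\Gamma^s$, put
$$T(\mu,v)=\{(\rho_l,v_l):l\in[s]\},\qquad \Phi(\mu,v)=\{(\tau_r,M_r\cdot v):r\in[k]\}.$$

***Proposition.*** Let $\mathcal M$ be a non-empty family of rules whose sets of classes are pairwise different. There is an integer $d$, depending only on $s$ and $\mathcal M$, with the following property. For every $\Gamma=\mathbb Z_n$ with $Cn>2s$ and every $\alpha\ge sd$, there are $A$ and $B$ with $P=2s\alpha$ and $\alpha'=2\alpha-\lfloor\alpha/(sd)\rfloor$ such that $A$ satisfies the RIP, all intersections $\langle A_i\rangle\cap\langle B_j\rangle$ are zero, and
$$T(\mu,v)\text{ covers }\Phi(\mu,v)\quad\text{for all }\mu\in\mathcal M,\ v\in\Gamma^s. \tag{4}$$

*Proof.* For each rule $\mu$ we build a real vector space $H^\mu$, of dimension independent of $n$, and subspaces $E_i^\mu,F_j^\mu$ with three properties. Here and below, $F_T$ means $\sum_{j\in T}F_j$.

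1. Any $2s$ of the $E_i^\mu$ sum to $H^\mu$.
2. For every $v$, the subspace $F^\mu_{T(\mu,v)}$ is proper and contains $E_i^\mu$ for all $i\in\Phi(\mu,v)$.
3. $F_j^\mu=H^\mu$ if the class of $j$ is not a class of $\mu$.

We take property 3 as the definition of those $F_j^\mu$.

For a short rule, let $H^\mu=\mathbb R^{2s}$. Choose vectors $u_i$, for $i\in[C]\times\mathbb Z_n$, any $2s$ of which are independent. Set $E_i^\mu=\mathbb Ru_i$ and $F^\mu_{(\rho_l,x)}=\mathbb Ru_{(\tau_l,x)}$. Properties 1 and 2 are immediate.

For a long rule, let $H^\mu$ be the space of Lemma 2 below, regarded as a real vector space. In the notation of that lemma, set
$$E^\mu_{(\tau_r,x)}=I(M_r,x),\qquad F^\mu_{(\rho_l,x)}=I(e_l,x).$$
Set $E_i^\mu=H^\mu$ if the type of $i$ does not occur in $\mu$. The rule has only $2s-1$ types. So among any $2s$ indices, either one has a type outside the rule, or two have the same type $\tau_r$. Property 1 holds by definition in the first case and by Lemma 2(a) in the second. Property 2 is Lemma 2(b).

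Now let $H$, $E_i$ and $F_j$ be the direct sums over $\mu\in\mathcal M$, and let $d=\dim H$. Any $2s$ of the $E_i$ sum to $H$. Let $T=T(\mu,v)$. For each $\nu\ne\mu$, some class of $\mu$ is not a class of $\nu$, so $F_T^\nu=H^\nu$. Together with property 2, this gives $E_i\subseteq F_T\ne H$ for all $i\in\Phi(\mu,v)$. Lemma 1 finishes the proof. ∎

***Lemma 1.*** Let $E_1,\dots,E_K,F_1,\dots,F_L$ be subspaces of a real vector space $H$ of dimension $d\ge1$, and suppose that any $2s$ of the $E_i$ sum to $H$. Let $\alpha\ge sd$ and $\alpha'=2\alpha-\lfloor\alpha/(sd)\rfloor$. Then there are $A$ and $B$ with $P=2s\alpha$ such that:

- $A$ satisfies the RIP;
- $\langle A_i\rangle\subseteq\langle B_T\rangle$ whenever $|T|=s$ and $E_i\subseteq F_T\neq H$;
- $\langle A_i\rangle\cap\langle B_j\rangle=0$ for all $i,j$.

*Proof.* Put $g=\lfloor\alpha/(sd)\rfloor$. Replace $H$ and each subspace by the direct sum of $gs$ copies of itself. Now $\dim H\le\alpha\le\alpha'$, and each proper $F_T$ has codimension at least $gs$.

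Fix a linear surjection $\psi:\mathbb R^{2s\alpha}\to H$. Consider the vector space of pairs $(A,B)$ in which the columns of $A_i$ lie in $\psi^{-1}(E_i)$ and those of $B_j$ lie in $\psi^{-1}(F_j)$. We impose finitely many lower bounds on ranks, and check that each one can be met separately.

- For $|U|=2s$, we require $A_U$ to be invertible. Choose a basis of $H$ from $\bigcup_{i\in U}E_i$. It has at most $\alpha$ vectors, so a lift of each fits into the corresponding block. Fill the remaining columns with a basis of $\ker\psi$.
- For $|T|=s$ with $F_T\ne H$, we require $\langle B_T\rangle=\psi^{-1}(F_T)$. This space has dimension at most $2s\alpha-gs=s\alpha'$. So the same procedure works, starting from a basis of $F_T$ chosen from $\bigcup_{j\in T}F_j$.
- For all $i,j$, we require $[A_i,B_j]$ to have independent columns. They can all be chosen in $\ker\psi$, whose dimension is at least $3\alpha\ge\alpha+\alpha'$.

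Each requirement therefore fails only on a proper algebraic subset, and a generic pair meets all of them. After rescaling $A$, such a pair has the stated properties. ∎

***Lemma 2.*** Let $M_r=(1,r,\dots,r^{s-1})$ for $r\in[2s-1]$. There is a finite set $Q\subset\mathbb Z_{\ge0}^s$, depending only on $s$, with the following property. Let $H$ be the complex span of the monomials $z^q=z_1^{q_1}\cdots z_s^{q_s}$ with $q\in Q$, and let $\omega$ be a primitive $n$-th root of unity. For $w\in\mathbb Z^s$ and $x\in\mathbb Z_n$, put
$$I(w,x)=\operatorname{span}_{\mathbb C}\{z^{q+w}-\omega^xz^q:\ q,\ q+w\in Q\}.$$

(a) If $x\ne x'$, then $I(M_r,x)+I(M_r,x')=H$.

(b) For every $v\in\mathbb Z_n^s$, the sum $\sum_lI(e_l,v_l)$ is a proper subspace of $H$ and contains $I(M_r,M_r\cdot v)$ for every $r$.

*Proof.* Let $b$ be the largest coordinate of $\sum_rM_r$, and take
$$Q=\{0,\dots,b\}^s+\Big\{\sum_r\epsilon_rM_r:\ \epsilon_r\in\{0,1\}\Big\}.$$
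This is a union of boxes that all contain $(b,\dots,b)$. Hence $Q$ is connected under the steps $\pm e_l$. By flipping $\epsilon_r$, we also see that for every $q\in Q$ and every $r$, one of $q\pm M_r$ lies in $Q$.

(a) If $q$ and $q+M_r$ lie in $Q$, then the sum contains both $z^q$ and $z^{q+M_r}$, because $\omega^x\neq\omega^{x'}$. Every point of $Q$ belongs to such a pair.

(b) The polynomials in $H$ that vanish at $\zeta=(\omega^{v_1},\dots,\omega^{v_s})$ form a complex hyperplane, and this hyperplane contains the sum. Since $Q$ is connected, all monomials are proportional modulo the sum. So the sum has codimension at most one, and it equals the hyperplane. The generators of $I(M_r,M_r\cdot v)$ vanish at $\zeta$. ∎

***Proof of block count theorem.*** (a) Each $s$-set $T$ covers at most $\binom{2s-1}{s}$ sets of size $s$. Hence $\binom Ks\le\binom Ls\binom{2s-1}{s}$. We may assume $L\le K$, and then $\binom Ls/\binom Ks\le(L/K)^s$. This gives $L\ge c_sK$.

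(b) Rödl's theorem [8] states that, for fixed $k>s$ and $C\to\infty$, there is a family of $(1+o(1))\binom Cs/\binom ks$ subsets of $[C]$ of size $k$ such that every $s$-subset lies in one of them. Apply it with $k=2s-1$, and form one long rule for each member. Also form one short rule for each of the $O(C^{s-1})$ tuples in $[C]^s$ with a repeated entry.

Let $C'$ be the least integer for which $\binom{C'}s$ is at least the number of rules. Give the rules different sets of classes in $[C']$. Since $C'=(c_s+o(1))C$, we can fix $C$ with $C'/C\le c_s+\varepsilon/2$.

*Claim.* Suppose that multiplication by each of $1,\dots,2s$ is a bijection of $\Gamma$. Then every $s$-subset of $[C]\times\Gamma$ lies in some $\Phi(\mu,v)$.

*Proof.* Let the subset be $\{(\sigma_l,x_l):l\in[s]\}$. If a type repeats, use the short rule $(\sigma_1,\dots,\sigma_s)$ with $v=(x_1,\dots,x_s)$. Otherwise some long rule has $\tau_{r_l}=\sigma_l$ for distinct $r_1,\dots,r_s$. The system $M_{r_l}\cdot v=x_l$ has the Vandermonde determinant $\prod_{l<l'}(r_{l'}-r_l)$. This integer acts invertibly on $\Gamma$, so the system has a solution. ∎

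Given $K$, let $n$ be the least integer with $n\equiv1\pmod{(2s)!}$ and $Cn\ge K$. Apply the Proposition to $\mathbb Z_n$, and put $\eta=1/(sd)$. By (4) and the Claim, $B$ explains $A$. This remains true when we keep only $K$ blocks of $A$. Finally,
$$L=C'n\le(c_s+\varepsilon/2)K+C'(2s)!,$$
which is at most $(c_s+\varepsilon)K$ for large $K$. ∎

## 3. Proof of Conditioning Theorem

For part (a), we show that a constant-fraction saving forces many disjoint pairs of true blocks to depend on the same $s-1$ learned blocks.

Call an $s$-set $T$ *rich* if $|\varphi(T)|\ge s+1$. Let $R\subseteq[L]$ have size $s-1$. A *chain over $R$* is a sequence $t_1,\dots,t_m\notin R$ such that each $R\cup\{t_k\}$ is rich, and each $\varphi(R\cup\{t_k\})$ has at least two elements outside $\bigcup_{l<k}\varphi(R\cup\{t_l\})$.

***Proof of part (a).*** By Lemma 3 below, for $K\ge K_0(s,\varepsilon)$ some $R$ has a chain of length $m\ge\max\{s,K^{1/(2s)}\}$.

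Let $U$ consist of $R$ and the first $\lfloor s/2\rfloor+1$ terms of the chain. Then $|U|\le3s/2$ and
$$|\varphi(U)|\ge s+1+2\lfloor s/2\rfloor\ge2s.$$
By (3), $\alpha'\ge4\alpha/3$.

Next, choose two of the new elements at each step $k$. This gives $m$ disjoint pairs. The two blocks of the $k$-th pair span a $2\alpha$-dimensional subspace of $\langle B_{R\cup\{t_k\}}\rangle$. In the latter space, $\langle B_R\rangle$ has codimension at most $\alpha'<2\alpha$. So there is a unit vector $x_k$, supported on the pair, with $Ax_k\in\langle B_R\rangle$.

Since $2s\ge4$, the RIP gives $\|Ax_k\|\le\sqrt2$ and $\|Ax_k-Ax_l\|\ge\sqrt{2(1-\delta)}$ for $k\neq l$. Also $\dim\langle B_R\rangle\le2s\alpha$. Comparing volumes of balls in $\langle B_R\rangle$ gives
$$K^{1/(2s)}\le m\le\Big(1+\frac{2}{\sqrt{1-\delta}}\Big)^{2s\alpha}\le\Big(\frac{9}{1-\delta}\Big)^{s\alpha}.$$
This is the stated bound on $K$. ∎

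***Lemma 3.*** If $\alpha'<2\alpha$ and $B$ explains $A$ with $L\le(1-\varepsilon)K$, then some chain has length at least $\varepsilon K^{1/s}/(2s(4s)^s)$.

*Proof.* Let $m$ be the greatest length of a chain, and put $h=2sm$. For each $R$, fix a chain that cannot be extended, and let $N(R)$ be the union of its sets $\varphi(R\cup\{t_k\})$. Then $|N(R)|\le h$, and
$$|\varphi(T)\setminus N(T\setminus\{t\})|\le1\quad\text{for every rich }T\text{ and every }t\in T. \tag{5}$$

Let $\mathcal G_i=\{R:i\in N(R)\}$, so that $\sum_i|\mathcal G_i|\le hK^{s-1}$. Call $i$ *popular* if $|\mathcal G_i|>K^{(s-1)^2/s}$. There are at most $hK^{1-1/s}$ popular indices. So at most $hK^{s-1/s}$ of the $s$-sets $S$ contain one.

Suppose that $T$ covers two different $s$-sets without popular indices. Then $\varphi(T)$ has at least $s+1$ unpopular elements. By (5), one of them, say $i$, lies in $N(T\setminus\{t\})$ for all $t\in T$. In other words, every $(s-1)$-subset of $T$ belongs to $\mathcal G_i$.

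The Loomis–Whitney inequality [9] says that, for a finite set $X$ of $s$-tuples, $|X|^{s-1}$ is at most the product of the sizes of the $s$ projections that omit one coordinate. Apply it to all orderings of the sets $T$ whose $(s-1)$-subsets lie in $\mathcal G_i$. The number of these sets is at most
$$\frac{((s-1)!\,|\mathcal G_i|)^{s/(s-1)}}{s!}\le|\mathcal G_i|^{s/(s-1)}\le|\mathcal G_i|\,K^{1-1/s}.$$

Summing over unpopular $i$ gives at most $hK^{s-1/s}$ such sets $T$. Each covers at most $\binom{2s-1}s\le4^s-1$ sets of size $s$. Every other $T$ covers at most one $s$-set without popular indices. Therefore
$$\binom Ks\le\binom Ls+4^shK^{s-1/s}.$$
Since $\binom Ks-\binom Ls\ge\varepsilon\binom Ks\ge\varepsilon(K/s)^s$, the lemma follows. ∎

For part (b), we concatenate one fixed example with an error-correcting code, in the manner of Forney [10]. We then add Gaussian rows, and spread the new coordinates over the blocks of $B$ so that any $s$ blocks recover them. This last device, which is used again in Section 4, is information dispersal [11].

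***Proof of part (b).*** Take the rules of Section 2, with $C'/C\le c_s+\varepsilon$, and the integer $d$ of the Proposition. Put $\alpha_0=sd$ and $\xi=1/(16s^3\alpha_0)$. Fix a prime $p\ge4^{1/\xi}$, so that in particular $p>2s$.

Let $A^0,B^0$ be the dictionaries of the Proposition for $\mathbb Z_p$, with block sizes $\alpha_0$ and $2\alpha_0-1$. Scale $A^0$ so that every matrix made of $2s$ of its blocks, with repetition allowed, has norm at most $1$. Let $\sigma>0$ be a lower bound on the singular values of those matrices whose blocks are distinct.

Let $k\ge1$ be arbitrary, and put $K=Cp^k$ and $N=\lambda_0k$. Here $\lambda_0$ is a fixed multiple of $s$, large enough that for all $k$,
$$p^k<2^N\qquad\text{and}\qquad2K^{2s}e^{-N/32}<1.$$
Under a uniformly random linear map $\mathbb F_p^k\to\mathbb F_p^N$, the image of a given non-zero vector has more than $\xi N$ zero coordinates with probability at most $2^Np^{-\xi N}\le2^{-N}$. Hence there is a $k$-dimensional subspace $\Gamma\subseteq\mathbb F_p^N$ in which distinct words agree in at most $\xi N$ coordinates.

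For $x\in\Gamma$, define
$$A_{(\tau,x)}=\begin{bmatrix}\operatorname{diag}\big(A^0_{(\tau,x_1)},\dots,A^0_{(\tau,x_N)}\big)\\ G_{(\tau,x)}\end{bmatrix},$$
$$B_{(\rho,x)}=\operatorname{diag}\big(B^0_{(\rho,x_1)},\dots,B^0_{(\rho,x_N)},W_{(\rho,x)}\big).$$
The matrices $G_i$ have $N$ rows and independent centered Gaussian entries of variance $1/N$. The matrices $W_j$ have size $N\times(N/s)$, and any $s$ of them span $\mathbb R^N$. Thus
$$\alpha=\alpha_0N=O(\log K),\qquad \alpha'=2\alpha-N+\frac Ns\le\Big(2-\frac1{2\alpha_0}\Big)\alpha,\qquad \frac LK=\frac{C'}C.$$

For $v\in\Gamma^s$, apply (4) in each of the $N$ code coordinates, and use the $W_j$ for the last $N$ rows. This shows that $T(\mu,v)$ covers $\Phi(\mu,v)$. By the Claim, $B$ explains $A$.

It remains to bound the RIP constant. Fix a set $U$ of $2s$ indices. Call a coordinate $l\in[N]$ *bad* if the pairs $(\tau,x_l)$, for $(\tau,x)\in U$, are not all distinct. There are at most $2s^2\xi N$ bad coordinates. They account for at most $4s^3\alpha_0\xi N=N/4$ columns of $A_U$. Write a coefficient vector as $u=u'+u''$, where $u''$ is its part on these columns.

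We use the following bounds [12, Theorem II.13]. Consider an $N\times N'$ matrix with independent centered Gaussian entries of variance $1/N$. Its norm exceeds $1+\sqrt{N'/N}+t$ with probability at most $e^{-Nt^2/2}$. If $N'\le N$, its least singular value is below $1-\sqrt{N'/N}-t$ with at most the same probability.

Take $t=1/4$ and $\Lambda=2+\sqrt{2s\alpha_0}$. A union bound over $U$ gives a choice of the $G_i$ for which
$$\|G_U\|\le\Lambda\qquad\text{and}\qquad\|G_Uu''\|\ge\tfrac14\|u''\|$$
hold for all $U$ and $u$. The upper rows of $A$ give $\|A_Uu\|\ge\sigma\|u'\|$. The Gaussian rows give $\|A_Uu\|\ge\|u''\|/4-\Lambda\|u'\|$. Therefore
$$\Big(4+\frac{1+4\Lambda}\sigma\Big)^{-1}\|u\|\le\|A_Uu\|\le(1+\Lambda)\|u\|.$$
Neither constant depends on $k$. Dividing $A$ by $1+\Lambda$ gives an RIP constant $\delta_0<1$ independent of $K$. ∎

## 4. Proof of Wide-Block ACS Theorem

***Proof of part (a).*** If $s\Delta<\alpha$, then (3) gives $|\varphi(T)|\le s$ for every $s$-set $T$. So $T$ covers at most one $s$-set, and $\binom Ls\ge\binom Ks$.

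If $s\Delta\ge\alpha$, choose $W_1,\dots,W_{K-1}\in\mathbb R^{\alpha\times\Delta}$, any $s$ of which span $\mathbb R^\alpha$. Put $B_j=[A_j,A_KW_j]$. Then every $s$-set $T\subseteq[K-1]$ covers $T\cup\{K\}$, so $B$ explains $A$. ∎

***Proof of part (b).*** Each $s$-set $T$ covers at most one $s$-set, every $s$-set is covered, and $L=K$. Hence $\varphi$ is a bijection on $s$-sets.

Suppose that $|T\cup T'|=s+1$. Since $(s+1)\alpha'<(s+2)\alpha\le2s\alpha$, inequality (3) gives $|\varphi(T)\cup\varphi(T')|\le s+1$. Thus $\varphi$ maps edges to edges in the Johnson graph, where two $s$-sets are adjacent when they share $s-1$ elements. As a bijection of a finite graph, it is an automorphism. For $K>2s$, every automorphism of this graph is induced by a permutation of $[K]$ [13, Theorem 9.1.2]. This gives $\pi$. Relabel $B$ so that $\pi$ is the identity.

To prove (2), put $V_j=\langle A_j\rangle+\langle B_j\rangle$. Fix $i$ and a set $J$ of $2s-1$ other indices. Let $f(k)$ be the average of $\dim(V_i+\sum_{j\in R}V_j)$ over the $k$-subsets $R$ of $J$. Averaging the inequality
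$$\dim(X+Y+Z)+\dim X\le\dim(X+Y)+\dim(X+Z)$$
gives $f(k+1)+f(k-1)\le2f(k)$. So $f$ is concave, and
$$s\,f(0)+(s-1)f(2s-1)\le(2s-1)f(s-1).$$

Write $\operatorname{rank}B_i=\alpha'-a$ with $a\ge0$. Every $s$-set $T$ covers itself, so $\sum_{j\in T}V_j=\langle B_T\rangle$. Hence $f(s-1)\le s\alpha'-a$. The RIP gives $f(2s-1)\ge2s\alpha$. Substituting these bounds and using $(2s-1)/s\ge1$, we get
$$\dim V_i=f(0)\le\alpha+(2s-1)\Delta-a.$$
Therefore
$$\dim(\langle A_i\rangle\cap\langle B_i\rangle)=\alpha+(\alpha'-a)-\dim V_i\ge\alpha-2(s-1)\Delta.$$
This is (2). ∎

***Proof of part (c).*** Suppose that $(s+1)\Delta\ge\alpha$. Split the columns of $A_1$ into groups $X_0,\dots,X_s$ of at most $\Delta$ columns each, allowing empty groups. Split $A_2$ into groups $Y_0,\dots,Y_s$ of the same sizes. Padding with zero columns where needed, set
$$B_1=[X_1,\dots,X_s,Y_0,Y_1],\qquad B_2=[Y_1,\dots,Y_s,X_0,X_1],$$
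$$B_j=[A_j,\ X_{j-1}+Y_{j-1}]\quad(3\le j\le s+1),\qquad B_j=[A_j,\ X_0+Y_0]\quad(j>s+1).$$

Let $S_1=\{1,3,\dots,s+1\}$ and $S_2=\{2,3,\dots,s+1\}$. Then $S_1$ covers $S_2$, and $S_2$ covers $S_1$. Every other $s$-set $S$ covers itself. This is clear if $S$ contains both or neither of $1$ and $2$. Otherwise $S$ contains some $j>s+1$, and $X_0+Y_0$ supplies the missing group. So $B$ explains $A$.

A permutation with the covering property of part (b) would move exactly two $s$-sets. But a permutation that sends $i$ to $i'\neq i$ moves all $\binom{K-2}{s-1}\ge3$ sets that contain $i$ and omit $i'$. So no such permutation exists.

For the second example, let $\Delta\le\alpha$ and work in $\mathbb R^{2s\Delta}\oplus\mathbb R^{K(\alpha-\Delta)}$. Split the standard basis of the second summand into groups $Z_1,\dots,Z_K$ of $\alpha-\Delta$ vectors each. In the first summand, take matrices $G_i$, $W_i$ and $\Psi_i$ with $\Delta$, $2\Delta$ and $\alpha-\Delta$ columns. Choose them so that any $2s\Delta$ of all these columns are independent. Put
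$$A_i=[G_i,Z_i],\qquad B_i=[W_i,Z_i+\Psi_i].$$
Any $2s$ blocks of $A$ are independent, so $A$ satisfies the RIP after rescaling. Any $s$ of the $W_i$ span the first summand, so every $s$-set covers itself.

Each block has independent columns. So the vectors of $\langle A_i\rangle\cap\langle B_j\rangle$ correspond bijectively to the solutions of
$$G_ig+Z_iz=W_jw+(Z_j+\Psi_j)z'.$$
If $i\ne j$, then $z=z'=0$, and then $g=0$ and $w=0$ because $3\Delta\le2s\Delta$. If $i=j$, then $z=z'$. What remains is a linear relation among $\alpha+2\Delta$ vectors in general position in dimension $2s\Delta$. These relations form a space of dimension $\max\{0,\alpha-2(s-1)\Delta\}$, as claimed. ∎
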